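\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\blk}{\operatorname{blk}}

\title{\Large Pipeline-Parallel Backpropagation: The Optimal Trade-off between Activation Memory and Throughput}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Large networks are trained by dividing their layers among many devices. Keeping these devices busy requires many samples in flight, and each sample holds activations until its backward pass returns. We determine the least activation memory that backpropagation needs at a given throughput. Consider a chain of $L$ layers whose forward, backward, and weight-gradient steps take times $f$, $b$, and $w$. Suppose the time budget pays for $\rho\ge1$ forward passes per sample, and let $k=\lfloor\rho\rfloor$. For fixed $\rho$, the optimal memory per device is
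\[
(1+o(1))\,\frac{f+b}{\rho f+b+w}\cdot\frac{k}{k+1}\,(k+1-\rho)^{1+1/k}\,(k!\,L)^{1/k}.
\]
The lower bound holds for every schedule that stores and recomputes activations, even with replicated weights and pooled memory. It is attained by a pipeline that keeps one copy of each layer and stores each activation with its layer, provided the number of devices satisfies $\log^4L\le P=o(L)$ and the batch is much larger than $P$. A simple deterministic schedule is optimal up to a constant factor for every $P$ dividing $L$. In contrast, schedules that recompute only within a device need memory $\Omega(P)$ per device.
\end{abstract}

\section{Introduction}

Modern neural networks are often too large for one accelerator. Pipeline parallelism assigns different layers to different devices and streams samples through them \citep{huang2019,narayanan2019,narayanan2021}. This divides the memory used by the weights. It does not divide the memory used by activations, which remains a main limit on training \citep{korthikanti2023,qi2024b}.

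Each sample passes through two phases:
\begin{itemize}
\item \emph{Forward phase.} The layers are evaluated from first to last. Each produces an activation, which is the input of the next layer.
\item \emph{Backward phase.} The layers are differentiated from last to first. Each needs its input activation again, so that activation must be either stored or recomputed.
\end{itemize}
A training schedule is judged by two quantities:
\begin{itemize}
\item \emph{Throughput} is the number of samples completed per unit time. Both recomputation and idling reduce it.
\item \emph{Activation memory} is the largest number of intermediate tensors that a device holds at once.
\end{itemize}

For one sample on one processor, the trade-off has been known since the 1990s. With $k$ forward passes, binomial checkpointing reverses $L$ layers using about $(k!\,L)^{1/k}$ activations, and this is optimal \citep{griewank1992,grimm1996,griewank2000}. A pipeline changes the problem in three ways. First, samples share memory, and their peaks need not coincide. Second, one device can recompute for a sample while another runs its backward pass. Third, each operation must run on the device that holds its layer, so samples compete for devices, and a sample that waits holds its activations longer.

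Work on pipelines has produced a sequence of better schedules. The standard one-forward-one-backward schedule stores about $L$ activations on its first device, for any number $P$ of devices. The V-shaped schedules of \citet{qi2024b} reduce this to about $L/2$ and $L/3$. The $L/3$ schedule is designed for operations of equal duration. With unequal durations its idle time grows with the batch size, and the authors leave further improvement open. Recomputation has been combined with pipelining since \citet{huang2019}. To our knowledge, however, it has been applied only within a device, and the best memory at a given throughput was not known even up to constant factors.

\emph{The quantity to minimize is a sample's memory integrated over its lifetime.} We call this its footprint. In a steady flow, the total memory in use is the admission rate times the footprint. We find the smallest footprint for each amount of recomputation, and this gives a fluid benchmark $M^*$ that no schedule can beat asymptotically. We then show that a pipeline attains $M^*$. Thus, in the range we cover, tying each layer and its activations to one device has no first-order cost.

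\subsection{Summary of Contributions}

We prove three results.
\begin{itemize}
\item \emph{A lower bound for all schedules.} Theorem~\ref{thm:lower} shows that memory $(1-o(1))M^*$ per device is necessary. It allows any batch size, any number of devices, aperiodic schedules, and concurrent operations on one sample (Section~\ref{sec:fluid}).
\item \emph{The optimal order at every pipeline depth.} Recomputation within a device needs memory $\Omega(P)$ (Proposition~\ref{prop:local}). The Shifted Sweep algorithm recomputes across devices and needs only $O(L^{1/k})$ (Theorem~\ref{thm:shift}). With one layer per device and one extra forward pass, this lowers the memory per device from order $L$ to order $\sqrt L$ (Section~\ref{sec:shift}).
\item \emph{The optimal constant.} The Timetabled Sweep algorithm attains $(1+o(1))M^*$ for every real budget $\rho\ge1$ and all rational operation times (Theorem~\ref{thm:main}). Already for $\rho=1$, it extends the $L/3$ bound to unequal durations: the optimum is $\frac{f+b}{2(f+b+w)}L$ to first order, with a vanishing fraction of idle time (Section~\ref{sec:main}).
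\end{itemize}

\subsection{Other Related Work}

\paragraph*{Checkpointing and Reversal.}
Our single-sample plans are a rounded form of the binomial plans of \citet{griewank1992}. Checkpointing was brought to deep learning by \citet{chen2016} and \citet{gruslys2016}. Running the recomputation alongside the reversal is also an established idea. It appears in the parallel reversal schedules of \citet{walther2004} and in hash-chain traversal \citep{coppersmith2002,sella2003}. These works treat one chain, measure peak resources, and do not tie steps to processors. Our lower bound views an execution as a tree drawn in space and time, in the manner of rectilinear Steiner arborescences \citep{rao1992}, and encodes it with a Cartesian tree \citep{vuillemin1980}.

\paragraph*{Memory in Parallel Training.}
\citet{li2021} and \citet{kim2023} balance activation memory across a pipeline, and \citet{qi2024a} remove idle time by separating the weight-gradient step from the backward step. \citet{beaumont2021} study the complexity of memory-constrained pipeline scheduling, and \citet{aguila2025} optimize rematerialization for pipelines. \citet{fournier2024} stagger data-parallel workers so that their memory peaks do not coincide. Computing memory as a rate times a per-job footprint is a form of Little's law \citep{little1961}. This accounting is used by \citet{qi2024b} for activation lifespans and by \citet{ao2025} in a fluid model of inference caches. The mirrored time slots in our Lemma~\ref{lem:group} extend the V-shaped pairing of \citet{qi2024b}.

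\subsection{Notations}
For integers $p\le q$, the interval $[p,q]$ of layers or positions is the set $\{p,\dots,q\}$. Asymptotic notation refers to $L\to\infty$ with $f,b,w$ and $\rho$ fixed, while $P$ and the batch size $N$ may depend on $L$. We write
\[
c_\rho=\rho f+b+w,\qquad \kappa_j=\frac{j}{j+1}\,(j!)^{1/j}.
\]

\section{Model}\label{sec:model}

\subsection{Layers and Training Process}
The network is a chain of layers $0,\dots,L-1$, and the last layer includes the loss. A batch consists of $N$ samples, where a sample may stand for a microbatch. For one sample, $x_i$ is the input of layer $i$, and the adjoint $\bar x_i$ is the gradient of the loss with respect to $x_i$. There are three operations:
\begin{itemize}
\item $F_i$, for $i\le L-2$, reads $x_i$ and creates $x_{i+1}$ in time $f$.
\item $B_i$ reads $x_i$ and $\bar x_{i+1}$ and creates $\bar x_i$ in time $b$.
\item $W_i$ reads $x_i$ and $\bar x_{i+1}$ and adds to the weight gradient of layer $i$ in time $w$.
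\end{itemize}
The last layer reads no adjoint. Every $B_i$ and $W_i$ must be executed for every sample, and any operation may be repeated. The weights are fixed during the batch, so the result is the exact batch gradient. We take $f,b\ge1$ and $w\ge0$ to be integers, which covers rational times after scaling. Setting $w=0$ models an undivided backward step.

There are $P$ devices, each running one operation at a time without interruption. Communication time is not counted.

\subsection{Memory and Contention}
Each activation or adjoint occupies one unit of memory from the end of the operation that creates it until it is discarded. The input $x_0$ can be reread from the dataset and is not counted. Weights and weight gradients are not counted either.

\begin{example}[One Layer per Device]\label{ex:one}
Let $P=L$. To keep the devices busy, order $L$ samples must be in flight. Without recomputation a typical sample holds order $L$ activations, so a typical device does too. Now let each sample keep only every $\sqrt L$-th activation and recompute the others when they are needed. Each sample then holds $O(\sqrt L)$ activations. However, if all samples keep the same ones, the devices that own those layers still hold order $L$. Different samples must therefore keep different activations. Their recomputations then reach a device at different offsets and can collide.
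\end{example}

\subsection{Objective and Schedule Space}
In a \emph{pipeline schedule}, each layer is owned by one device. All operations of the layer run there, and all tensors that they read are stored there. The memory $M$ of the schedule is the largest number of units on any device at any time.

In an \emph{unrestricted schedule}, any operation may run on any device and memory is pooled. Here $M$ is the peak total memory divided by $P$. Viewing a pipeline schedule as unrestricted can only lower its $M$. We prove the lower bound for unrestricted schedules and the upper bounds for pipeline schedules.

If a schedule finishes the batch in time $T$, its \emph{pass count} $\hat\rho$ is defined by
\begin{equation}\label{eq:rho}
PT=NL(\hat\rho f+b+w).
\end{equation}
Without idling, $\hat\rho$ is the average number of forward evaluations per layer and sample. Idle time raises $\hat\rho$ in the same way as recomputation. Given $\rho\ge1$, we seek the smallest $M$ subject to $\hat\rho\le\rho+o(1)$. Equivalently, the throughput must be at least $(1-o(1))P/(Lc_\rho)$.

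\section{Fluid Benchmark and Lower Bound}\label{sec:fluid}
The \emph{footprint} of a sample is the time integral of the memory that it occupies. The footprints of all samples sum to at most $MPT$. If $\bar A$ is their average, then \eqref{eq:rho} gives
\begin{equation}\label{eq:little}
M\ge\frac{\bar A}{Lc_{\hat\rho}}.
\end{equation}
Equality describes a fluid state in which memory use is the same on all devices at all times. We first construct executions with a small footprint, and then show that none is better to first order.

\subsection{Plans for One Sample}
A \emph{plan} is a recursive partition of an interval $[0,L'-1]$ of positions. The whole interval is generation $1$. Every interval with more than one position is cut into at least two consecutive pieces, which belong to the next generation.

Each interval $[p,q]$ with $p<q$ defines a \emph{sweep}. The sweep starts from $x_p$, runs $F_p,\dots,F_{q-1}$, and stores the activation at the start of each piece except the first. Every position $y\ge1$ is stored by exactly one sweep, whose right endpoint we call $q(y)$. The activation $x_y$ is then kept until layer $y$ has been differentiated.

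Suppose each sweep reaches its right endpoint just as the backward pass does. Then $x_y$ is held for about $(f+b)(q(y)-y)$ time units.

\begin{lemma}[Binomial Plans]\label{lem:plan}
Fix $\rho\ge1$ and let $k=\lfloor\rho\rfloor$. Let $L_1=(1+o(1))L$, and let $\Lambda\ge1$ be an integer that is at most polylogarithmic in $L$. There is a plan with $L'$ positions, where $L_1\le L'\le(1+o(1))L$, and at most $k+1$ generations of sweeps, such that:
\begin{enumerate}
\item[(i)] there are $O(L^{k/(k+1)})$ sweeps, and their lengths $q-p$ sum to at most $(\rho+o(1))L$;
\item[(ii)] $\sum_y(q(y)-y)\le(1+o(1))\,\kappa_k\big((k+1-\rho)L\big)^{1+1/k}$;
\item[(iii)] each sweep has length at least $\Lambda$ and stores $O(L^{1/k})$ positions, and consecutive stored positions of a sweep differ by $1$ modulo $\Lambda$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:plan}. Part (iii) is used later to spread the stored activations over devices. Substituting (ii) into \eqref{eq:little} suggests the benchmark
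\begin{equation}\label{eq:mstar}
M^*=\frac{f+b}{c_\rho}\,\kappa_k\,(k+1-\rho)^{1+1/k}\,L^{1/k},\qquad k=\lfloor\rho\rfloor.
\end{equation}

\subsection{Optimality of the Benchmark}
A general execution need not follow a plan. It may drop a checkpoint early, move it, or run many sweeps at once. The next lemma assigns a binary code to every execution, in which zeros account for work and ones account for memory.

\begin{lemma}[Code of an Execution]\label{lem:code}
For every execution of one sample, there is a prefix-free set of $L$ binary words, one per layer, with the following property. If the word of layer $i$ has $r_i$ zeros and $s_i$ ones, then the execution makes at least $\sum_ir_i$ forward evaluations and has footprint at least $(f+b)\sum_i(s_i-1)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Fix $\rho\ge1$. For any $P$ and $N$, every unrestricted schedule with $\hat\rho\le\rho+o(1)$ has $M\ge(1-o(1))M^*$.
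\end{theorem}

The time budget forces many words to have at most $k$ zeros. In a prefix-free set, only a limited number of these can also have few ones. Appendix~\ref{app:lower} carries out this count, and Appendix~\ref{app:code} proves Lemma~\ref{lem:code}.

\section{Scheduling at Every Depth: The Shifted Sweep Algorithm}\label{sec:shift}
In this section $P$ divides $L$, and each device owns $v=L/P$ layers.

\subsection{Motivation: The Limit of Local Recomputation}
Call a pipeline schedule \emph{local} if, for each sample, every activation that passes from one device to another is computed only once. This is the usual way to combine pipelining with recomputation: a device keeps the inputs that it receives and recomputes from them.

\begin{proposition}\label{prop:local}
Every local schedule in which each device owns $L/P$ layers satisfies
\[
M\ge\frac{f+b}{c_{\hat\rho}}\,(P-1)\Big(\frac12-\frac1L\Big).
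\]
\end{proposition}
The proof is in Appendix~\ref{app:local}. With a bounded pass count, local schedules therefore miss the benchmark by an unbounded factor once $P/L^{1/k}\to\infty$.

\subsection{The Shifted Sweep Algorithm}
Device $y\in[0,P-1]$ owns layers $yv,\dots,(y+1)v-1$. Fix an integer $k\ge1$ and set $m=\lceil L^{1/k}\rceil$. Let $h$ be the largest integer in $[0,k-1]$ with $m^h\le v$. The algorithm uses $G=k-h$ generations of sweeps across devices, followed by $h$ generations within a device. Define
\[
n_G=\lceil m^{h+1}/v\rceil,\qquad n_g=m^{G-g}n_G\quad(1\le g\le G).
\]
The first generation crosses the whole pipeline. For $g\ge2$, a sweep of generation $g$ crosses at most $n_g$ devices, and its endpoints shift by one device from each sample to the next.

For sample $\sigma\in[1,N]$ and device $y$, put
\[
z=\sigma-y,\qquad d_1=2n_1-y,\qquad d_g=z\bmod n_g\quad(2\le g\le G).
\]
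Time is divided into rounds of length $vc_k$, indexed by the integers.

\begin{algorithm}[h]
\caption{Shifted Sweep: the work of device $y$ for sample $\sigma$}\label{alg:shift}
\begin{algorithmic}[1]
\For{$g=1,\dots,G$}
\State In round $z-2d_g-(G+1-g)$, evaluate the device's layers in order
\If{$g<G$ and $d_{g+1}=n_{g+1}-1$}
\State Keep the device's input until round $z$ \Comment{A later sweep starts here}
\ElsIf{$g=G$}
\State Keep every $m^h$-th activation, starting with the input, until round $z$
\EndIf
\EndFor
\State In round $z$, reverse the segments of at most $m^h$ layers from last to first, using $h$ levels of $m$-ary checkpointing within each segment
\end{algorithmic}
\end{algorithm}

\subsection{Guarantee}
\begin{theorem}\label{thm:shift}
Fix an integer $k\ge1$. For all $L\ge2$, all $P$ dividing $L$, and all $N$, Shifted Sweep is a valid pipeline schedule with
\[
T\le\big(N+O(P)\big)\frac LP\,c_k,\qquad M=O(L^{1/k}),
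\]
where the constants depend only on $k$. Hence, if $N/P\to\infty$, the optimal memory for any fixed budget $\rho\ge1$ is $\Theta(L^{1/\lfloor\rho\rfloor})$.
\end{theorem}

The shift resolves both difficulties in Example~\ref{ex:one}. It spreads the checkpoints evenly over devices. It also causes no collisions, because the map $z\mapsto z-2(z\bmod n)$ is injective: it only reverses the order within each run of $n$ samples. The proof is in Appendix~\ref{app:shift}.

\section{Attaining the Benchmark: The Timetabled Sweep Algorithm}\label{sec:main}
Shifted Sweep loses a constant factor because a sample spends much of each round waiting. To attain $M^*$, samples must almost never wait and devices must almost never idle. These requirements conflict, because forward and backward passes cross the same devices in opposite directions and at different speeds.

\subsection{Algorithm Overview}
We resolve the conflict within a small group of devices. The group has an ordered list of $\Lambda$ \emph{seats}, each on one device. A \emph{block} of $\Lambda$ consecutive layers is assigned to the group by placing its $i$-th layer on the device of the $i$-th seat. Many blocks may be assigned to one group.

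A \emph{forward job} runs the operations $F_i$ of one sample on a block, in increasing order. A \emph{backward job} runs the operations $B_i$ and $W_i$ in decreasing order. A job may cover only a subinterval of its block. Its inputs must be available when it is released.

\begin{lemma}[Group Timetable]\label{lem:group}
Fix positive integers $J,\nu_F,\nu_B$, and put $\omega=\nu_Ff+\nu_B(b+w)$ and $\Pi=2(J+1)\omega$. For an integer $n>\Pi^2$, put
\[
P_0=2\omega\Pi n,\quad \Lambda=2JP_0,\quad \tau=n\Pi,\quad D_F=2(\Pi f+1)\tau,\quad D_B=2(\Pi b+1)\tau.
\]
There is a list of $\Lambda$ seats on $P_0$ devices, with $2J$ seats per device, that has the following property. Suppose jobs are released only at multiples of $\tau$, with at most $n\nu_F$ forward jobs and $n\nu_B$ backward jobs at each. Then all jobs can be run so that each forward job ends within $D_F$ of its release and each backward job ends within $D_B$. Moreover,
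\begin{equation}\label{eq:speed}
\Lambda f\le D_F\le(1+1/J)^2\Lambda f,\qquad \Lambda b\le D_B\le(1+1/J)^2\Lambda b.
\end{equation}
\end{lemma}
At full load, each device is busy for a fraction $J/(J+1)$ of the time. By \eqref{eq:speed}, each job still runs at nearly the speed that it would have alone. The proof is in Appendix~\ref{app:group}.

It remains to keep the releases within these limits and to balance memory. Algorithm~\ref{alg:main} does both by giving each sample the same plan with a random shift in depth and in time. Operations on layers outside the network are omitted.

\begin{algorithm}[h]
\caption{Timetabled Sweep}\label{alg:main}
\begin{algorithmic}[1]
\Require Budget $\rho\ge1$, accuracy $\varepsilon\in(0,1)$, and integers $\nu_F,\nu_B$ with $\rho\le\nu_F/\nu_B\le\rho+\varepsilon$
\State Apply Lemma~\ref{lem:group} with $J=\lceil1/\varepsilon\rceil$ and $n=\lceil\log^3L\rceil$, and form $\Gamma=\lfloor P/P_0\rfloor$ groups
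\State Assign block $\ell$, consisting of layers $[\ell\Lambda,(\ell+1)\Lambda-1]$, to group $\ell\bmod\Gamma$
\State Set $k=\lfloor\rho\rfloor$, $Q=\Gamma\Lambda$, and $H=\lceil(1+\varepsilon)NL/(Qn\nu_B)\rceil$
\State Take the plan of Lemma~\ref{lem:plan} with $L_1=L+Q$
\For{each sample, independently}
\State Draw $U\in\{0,\dots,Q-1\}$ and $t_0\in\{\tau,2\tau,\dots,H\tau\}$ uniformly and independently
\State Identify position $y$ with layer $y-U$, and write $\blk(y)=\lfloor(y-U)/\Lambda\rfloor$
\State Release the backward job of block $\ell$ at time $t_0-\ell D_B$
\For{each sweep $[p,q]$, of generation $g$, and each $\ell\in[\blk(p),\blk(q)]$}
\State Release its forward job on block $\ell$ at time
\Statex \hspace{7em}$t_0-\blk(q)D_B-\big(\blk(q)-\ell+k+2-g\big)D_F$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Main Theorem}
\begin{theorem}\label{thm:main}
Fix $\rho\ge1$. Suppose $\log^4L\le P=o(L)$ and $N/P\to\infty$. Then there are pipeline schedules in which each device owns at most $(1+o(1))L/P$ layers and
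\[
\hat\rho\le\rho+o(1),\qquad M\le(1+o(1))M^*.
\]
Consequently, the optimal memory is $(1+o(1))M^*$ for both pipeline and unrestricted schedules.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The random shifts bring the expected load of every device, at every time, down to nearly its fluid value. Each sample contributes only a small part of that load, so concentration gives the same bound for the actual load.

For unrestricted schedules, the condition $P=o(L)$ can be dropped. When $P>L^{2/3}$, split the devices into separate pipelines of $\lceil\sqrt L\rceil$ devices and divide the samples evenly among them.

Table~\ref{tab:constants} evaluates the result for equal operation times. For general times and an integer budget $k$, the optimum is smaller than the single-sample bound $(k!\,L)^{1/k}$ by the factor $\frac{k+1}{k}\cdot\frac{kf+b+w}{f+b}$. This factor is unbounded in $k$.

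\begin{table}[h]
\centering
\begin{tabular}{cccc}
\toprule
$\rho$ & One sample per device, replicated weights & Local pipeline & Optimal pipeline\\
\midrule
$1$ & $L$ & $\Omega(L)$ & $L/3$\\
$2$ & $1.414\,L^{1/2}$ & $\Omega(P+L^{1/2})$ & $0.471\,L^{1/2}$\\
$3$ & $1.817\,L^{1/3}$ & $\Omega(P+L^{1/3})$ & $0.545\,L^{1/3}$\\
\bottomrule
\end{tabular}
\caption{First-order memory per device when $f=b=w=1$. The second column is binomial checkpointing, and the last column is $M^*$.}\label{tab:constants}
\end{table}

\section{Conclusion and Future Directions}
We have determined, to first order, the activation memory that parallel backpropagation needs on a uniform chain. The lower bound comes from the footprint of a single sample. The matching pipeline recomputes across devices, shifts its checkpoints between samples, and follows a timetable in which waiting and idling are both rare.

Some questions are left open. For pipelines with $P<\log^4L$ or $P=\Theta(L)$, we obtain the optimal order but not the constant. The groups in Lemma~\ref{lem:group} are large when $\varepsilon$ is small, so Theorem~\ref{thm:main} is an asymptotic statement, and smaller timetables would be needed in practice.

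Our model also assumes equal layers and ignores communication time. The lower bound applies to methods that store and recompute whole tensors. It does not address compression, invertible layers, or approximate gradients.

\begin{thebibliography}{99}\small
\bibitem[Aguila-Multner et~al.(2025)]{aguila2025} A.~Aguila-Multner, O.~Beaumont, L.~Eyraud-Dubois, and J.~Gusak. Optimized forward-backward rematerialization for memory-efficient pipeline parallel training. HAL preprint hal-05151601, 2025.
\bibitem[Ao et~al.(2025)]{ao2025} R.~Ao, G.~Luo, D.~Simchi-Levi, and X.~Wang. Optimizing LLM inference: Fluid-guided online scheduling with memory constraints. arXiv:2504.11320, 2025.
\bibitem[Beaumont et~al.(2021)]{beaumont2021} O.~Beaumont, L.~Eyraud-Dubois, and A.~Shilova. Pipelined model parallelism: Complexity results and memory considerations. In \emph{Euro-Par}, 2021.
\bibitem[Chen et~al.(2016)]{chen2016} T.~Chen, B.~Xu, C.~Zhang, and C.~Guestrin. Training deep nets with sublinear memory cost. arXiv:1604.06174, 2016.
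\bibitem[Coppersmith and Jakobsson(2002)]{coppersmith2002} D.~Coppersmith and M.~Jakobsson. Almost optimal hash sequence traversal. In \emph{Financial Cryptography}, 2002.
\bibitem[Fournier and Oyallon(2024)]{fournier2024} L.~Fournier and E.~Oyallon. Cyclic data parallelism for efficient parallelism of deep neural networks. arXiv preprint, 2024.
\bibitem[Griewank(1992)]{griewank1992} A.~Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. \emph{Optimization Methods and Software}, 1(1):35--54, 1992.
\bibitem[Griewank and Walther(2000)]{griewank2000} A.~Griewank and A.~Walther. Algorithm 799: Revolve. \emph{ACM Transactions on Mathematical Software}, 26(1):19--45, 2000.
\bibitem[Grimm et~al.(1996)]{grimm1996} J.~Grimm, L.~Pottier, and N.~Rostaing-Schmidt. Optimal time and minimum space-time product for reversing a certain class of programs. In \emph{Computational Differentiation}. SIAM, 1996.
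\bibitem[Gruslys et~al.(2016)]{gruslys2016} A.~Gruslys, R.~Munos, I.~Danihelka, M.~Lanctot, and A.~Graves. Memory-efficient backpropagation through time. In \emph{NeurIPS}, 2016.
\bibitem[Huang et~al.(2019)]{huang2019} Y.~Huang et~al. GPipe: Efficient training of giant neural networks using pipeline parallelism. In \emph{NeurIPS}, 2019.
\bibitem[Kim et~al.(2023)]{kim2023} T.~Kim, H.~Kim, G.-I.~Yu, and B.-G.~Chun. BPipe: Memory-balanced pipeline parallelism for training large language models. In \emph{ICML}, 2023.
\bibitem[Korthikanti et~al.(2023)]{korthikanti2023} V.~Korthikanti et~al. Reducing activation recomputation in large transformer models. In \emph{MLSys}, 2023.
\bibitem[Li and Hoefler(2021)]{li2021} S.~Li and T.~Hoefler. Chimera: Efficiently training large-scale neural networks with bidirectional pipelines. In \emph{SC}, 2021.
\bibitem[Little(1961)]{little1961} J.~D.~C.~Little. A proof for the queuing formula: $L=\lambda W$. \emph{Operations Research}, 9(3):383--387, 1961.
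\bibitem[Narayanan et~al.(2019)]{narayanan2019} D.~Narayanan et~al. PipeDream: Generalized pipeline parallelism for DNN training. In \emph{SOSP}, 2019.
\bibitem[Narayanan et~al.(2021)]{narayanan2021} D.~Narayanan et~al. Efficient large-scale language model training on GPU clusters using Megatron-LM. In \emph{SC}, 2021.
\bibitem[Qi et~al.(2024a)]{qi2024a} P.~Qi, X.~Wan, G.~Huang, and M.~Lin. Zero bubble (almost) pipeline parallelism. In \emph{ICLR}, 2024.
\bibitem[Qi et~al.(2024b)]{qi2024b} P.~Qi, X.~Wan, N.~Amar, and M.~Lin. Pipeline parallelism with controllable memory. In \emph{NeurIPS}, 2024.
\bibitem[Rao et~al.(1992)]{rao1992} S.~K.~Rao, P.~Sadayappan, F.~K.~Hwang, and P.~W.~Shor. The rectilinear Steiner arborescence problem. \emph{Algorithmica}, 7:277--288, 1992.
\bibitem[Sella(2003)]{sella2003} Y.~Sella. On the computation-storage trade-offs of hash chain traversal. In \emph{Financial Cryptography}, 2003.
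\bibitem[Vuillemin(1980)]{vuillemin1980} J.~Vuillemin. A unifying look at data structures. \emph{Communications of the ACM}, 23(4):229--239, 1980.
\bibitem[Walther(2004)]{walther2004} A.~Walther. Bounding the number of processors and checkpoints needed in time-minimal parallel reversal schedules. \emph{Computing}, 73, 2004.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}
For each $t\in[1,P-1]$, the $v+1$ layers in $[(t-1)v,tv]$ cannot all belong to one device. Hence some $x_i$ with $(t-1)v<i\le tv$ passes between devices and is computed only once.

Between the creation of $x_i$ and its use by $B_i$, the operations $F_i,\dots,F_{L-2}$ and $B_{L-1},\dots,B_{i+1}$ must run in sequence. So $x_i$ is held for at least $(f+b)(L-1-i)$. Every footprint is therefore at least
\[
(f+b)\sum_{t=1}^{P-1}(L-1-tv)=(f+b)(P-1)\Big(\frac L2-1\Big),
\]
and \eqref{eq:little} gives the claim.\qed

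\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Apply Lemma~\ref{lem:code} to every sample. Let $\bar r$ and $\bar s$ be the average numbers of zeros and ones over all $NL$ words. Let $\pi_j$ be the fraction of these words with at most $j$ zeros. The operations $B_i$ and $W_i$ use at least $NL(b+w)$ device time. Thus \eqref{eq:rho} and \eqref{eq:little} give
\begin{equation}\label{eq:two}
\bar r\le\hat\rho,\qquad (f+b)(\bar s-1)\le Mc_{\hat\rho}.
\end{equation}

\paragraph{Counting words.}
A prefix-free set contains at most $\binom{s+j}{j}$ words with at most $j$ zeros and at most $s$ ones. Indeed, each such word can be extended to one with exactly $j$ zeros and $s$ ones, and these extensions are distinct. In particular, $\pi_0\le1/L$.

Let $j\ge1$, and suppose one sample has $a$ words with at most $j$ zeros. Sort them by their number of ones. If the $t$-th has $s$ ones, then $t\le(s+j)^j/j!$, so $s\ge(j!\,t)^{1/j}-j$. Summing over $t$ and comparing with an integral, these words have at least $\kappa_ja^{1+1/j}-jL$ ones in total. Jensen's inequality over samples gives
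\begin{equation}\label{eq:sbar}
\bar s\ge\kappa_j\,\pi_j^{1+1/j}L^{1/j}-j.
\end{equation}

\paragraph{Using the budget.}
We may assume $M\le M^*$. Then $\bar s=O(L^{1/k})$ by \eqref{eq:two}, and \eqref{eq:sbar} forces $\pi_j=o(1)$ for $1\le j<k$. Since $\bar r\ge\sum_{j=0}^k(1-\pi_j)$, we obtain $\pi_k\ge k+1-\rho-o(1)$. Now \eqref{eq:sbar} with $j=k$, together with \eqref{eq:two}, yields $M\ge(1-o(1))M^*$.\qed

\section{Proof of Theorem~\ref{thm:shift}}\label{app:shift}
The choice of $h$ gives $m^h\le v\le m^{h+1}$. Hence $n_G\le2m^{h+1}/v$ and $P\le n_1\le2m^k/v\le2^{k+1}P$. Since $n_{g+1}$ divides $n_g$ and $d_1>n_1$, we have $d_1\ge d_2\ge\dots\ge d_G\ge0$. Also, $d_g\le2n_g$ for every $g$.

\paragraph{Dependencies.}
Device $0$ can always read $x_0$. Consider generation $g$ on a device $y\ge1$. If $g=1$ or $d_g<n_g-1$, then device $y-1$ has the values $z+1$ and $d_g+1$. It runs generation $g$ exactly one round earlier and supplies the input. Otherwise, the input was kept in generation $g-1$, which ran earlier because $d_{g-1}\ge d_g$. Generation $G$ runs before round $z$. The adjoint needed in round $z$ is produced by device $y+1$ in round $z-1$.

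\paragraph{Time.}
Fix a device. The value $d_1$ does not depend on the sample. For $g\ge2$, the map $z\mapsto z-2d_g$ sends $an_g+e$ to $an_g-e$ for $0\le e<n_g$, so it is injective. Each round therefore contains at most one forward pass of each generation and at most one reversal.

To reverse a segment of at most $m^h$ layers with $h\ge1$, sweep through it, store every $m^{h-1}$-th activation, and recurse on the pieces from last to first. This uses at most $h$ evaluations per layer and $hm+O(1)$ units of memory. The work in a round is thus at most $v\big((G+h)f+b+w\big)=vc_k$. All work lies in a range of at most $N+P+4n_1+k=N+O(P)$ rounds.

\paragraph{Memory.}
Fix a device and a round. Tensors received for this round or the next use $O(k)$ units, and the reversal uses $hm+O(1)$.

An input kept in generation $g<G$ is present only if $z$ lies in a window of at most $4n_g+k+2$ integers and $z\equiv-1\pmod{n_{g+1}}$. This accounts for at most $4m+k+3$ units per generation.

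Generation $G$ keeps $\lceil v/m^h\rceil\le2v/m^h$ activations for each of at most $4n_G+2\le6n_G$ samples, which is at most $24m$ units. The total is $O(km+k^2)=O(L^{1/k})$.

For the last claim of the theorem, take $k=\lfloor\rho\rfloor$ and apply Theorem~\ref{thm:lower}.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix $\varepsilon\in(0,1)$. We show that, for large $L$, Algorithm~\ref{alg:main} gives $\hat\rho\le\rho+O(\varepsilon)$ and $M\le(1+O(\varepsilon))M^*$. Letting $\varepsilon$ tend to zero slowly then proves the theorem. Constants in $O(\varepsilon)$ depend only on $f,b,w,\rho$, while other constants may also depend on $\varepsilon$.

We may assume $N\le2L^2$. A larger batch can be split into parts of between $L^2$ and $2L^2$ samples, which run one after another.

The quantities $P_0,\Lambda,\tau,D_F,D_B$ are all $\Theta(n)=\Theta(\log^3L)$. Hence $\Gamma P_0=(1-o(1))P$ and $Q=2J\Gamma P_0=o(L)$. Each device in a group owns the layers in $2J$ residue classes modulo $Q$, so it owns $(1+o(1))L/P$ layers. Since $L'\ge L+Q$, the shifted plan covers every layer.

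\subsection{Dependencies and Time}
Assume for now that the release limits of Lemma~\ref{lem:group} hold. All release times are multiples of $\tau$. Consecutive jobs of a sweep are released $D_F$ apart, and consecutive backward jobs are released $D_B$ apart. So each job ends by the release of its successor.

Suppose $[p',q']$ is a piece of $[p,q]$. Then $\blk(q')\le\blk(q)$, and its generation is one higher. On every block, its job is therefore released at least $D_F$ after the job of $[p,q]$. By induction on the generation, its starting activation is available on time. A sweep that starts at or before layer $0$ reads $x_0$.

Finally, suppose $[p,q]$ stores position $y$. Since $g\le k+1$, its job on block $\ell=\blk(y)$ ends by time $t_0-\ell D_B$. This is when the backward job of that block is released. All dependencies are met.

All jobs of a sample lie within $O(L)$ of its time $t_0$, so $T\le H\tau+O(L)$. The definitions give
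\begin{equation}\label{eq:H}
0\le H\tau-(1+\varepsilon)\Big(1+\frac1J\Big)\frac{NL}{\Gamma P_0}\cdot\frac{\omega}{\nu_B}\le\tau,
\qquad c_\rho\le\frac\omega{\nu_B}\le c_{\rho+\varepsilon}.
\end{equation}
Since $L=o(NL/P)$, it follows that $\hat\rho\le\rho+O(\varepsilon)$.

\subsection{Contribution of One Sample}
For each stored position $y$, reserve one unit on the device that owns its layer. The reservation runs from the release of the job that creates the activation to the deadline of the backward job on $\blk(y)$. Its endpoints are multiples of $\tau$. By \eqref{eq:speed}, its length is at most
\[
\big(\blk(q(y))-\blk(y)\big)(D_F+D_B)+(k+2)D_F+D_B\le\lambda_y,
\]
where $\lambda_y=(1+1/J)^2(f+b)(q(y)-y)+O(\Lambda)$ does not depend on $U$. Lemma~\ref{lem:plan}(ii) gives
\begin{equation}\label{eq:lambda}
\sum_y\lambda_y\le(1+O(\varepsilon))\,Lc_\rho M^*.
\end{equation}

Call a sweep \emph{active} at time $t$ if one of its jobs is released at $t$ or one of its reservations contains $t$. We claim that a sample has $O(\log L)$ active sweeps at any time.

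Since $q-p\ge\Lambda$, the sweep $[p,q]$ can be active only within $O(q-p)$ of time $t_0-(q-U)D_B/\Lambda$. As $D_B/\Lambda=\Theta(1)$, activity at time $t$ forces $[p,q]$ to lie within $O(q-p)$ of the point $U+(t_0-t)\Lambda/D_B$. The sweeps of one generation are disjoint. So for each integer $e$, only $O(1)$ of them with length in $[2^e,2^{e+1})$ are active. Summing over $e$ and over generations proves the claim.

It follows that one sample releases $O(\log L)$ jobs at any time. By Lemma~\ref{lem:plan}(iii), the positions stored by a sweep cycle through the residues modulo $\Lambda$, and a device owns layers in only $2J$ of these residues. A sweep therefore places $O(L^{1/k}/\Lambda)$ reservations on one device. So at any time, one sample has $O(L^{1/k}/\log^2L)$ reservations on one device.

\subsection{High-Probability Load Bounds}
We use the following Chernoff bound. If $X$ is a sum of independent variables in $[0,R]$ and $\mathbb E[X]\le\mu$, then
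\begin{equation}\label{eq:chernoff}
\mathbb P\big(X\ge(1+\delta)\mu\big)\le e^{-\delta^2\mu/(3R)},\qquad 0<\delta\le1.
\end{equation}

\paragraph{Releases.}
Fix a group and a release time. A block meets $[p,q]$ only if it starts at one of $q-p+\Lambda$ positions. Each position starts a block of the given group with probability at most $1/Q$. Given $U$, a job is released at the given time with probability at most $1/H$. By Lemma~\ref{lem:plan}(i), the expected number of forward releases is at most
\[
\frac N{QH}\sum_{[p,q]}(q-p+\Lambda)\le\frac{(\rho+o(1))NL}{QH}\le\frac{1+o(1)}{1+\varepsilon}\,n\nu_F.
\]
In the same way, the expected number of backward releases is at most $\frac{1+o(1)}{1+\varepsilon}n\nu_B$. Apply \eqref{eq:chernoff} over samples, with $R=O(\log L)$ and $\delta=\varepsilon/2$. Each release limit fails with probability $e^{-\Omega(\log^2L)}$.

\paragraph{Reservations.}
Fix a device and a window between consecutive multiples of $\tau$. Position $y$ falls on the device with probability at most $2J/Q=1/(\Gamma P_0)$. Given $U$, its reservation covers the window with probability at most $\lambda_y/(H\tau)$. By \eqref{eq:H}, we have $\Gamma P_0H\tau\ge NLc_\rho$. With \eqref{eq:lambda}, the expected number of reservations is therefore at most
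\[
\frac{N\sum_y\lambda_y}{\Gamma P_0H\tau}\le(1+O(\varepsilon))M^*.
\]
Apply \eqref{eq:chernoff} with $R=O(L^{1/k}/\log^2L)$ and $\delta=\varepsilon$. Since $M^*=\Theta(L^{1/k})$, the number of reservations exceeds $(1+O(\varepsilon))M^*$ with probability $e^{-\Omega(\log^2L)}$.

The numbers of devices and windows are polynomial in $L$. By a union bound, all release limits and all reservation bounds hold with probability $1-o(1)$.

\paragraph{Other tensors.}
It remains to count adjoints and the activations that a sweep passes through without storing. Each is discarded after its last use, so a job has $O(1)$ of them at a time. Such a tensor sits in the group of the job that reads it, and it exists only within $\max\{D_F,D_B\}=O(\tau)$ of that job's release. By the release limits, a group has $O(n)$ such jobs at any time. These tensors add $O(\log^3L)=o(M^*)$ units per device, which completes the proof.\qed

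\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:plan}}\label{app:plan}
Define plans $\mathcal R(g,s)$ recursively. The plan $\mathcal R(0,s)$ is a single position. For $g\ge1$, the pieces of $\mathcal R(g,s)$ are $\mathcal R(g-1,s-m)$ for $m=0,1,\dots,\Lambda\lfloor s/\Lambda\rfloor$, in this order. If $s<\Lambda$, this is again a single position. The number of pieces is $1$ modulo $\Lambda$, so by induction the size of each plan is $1$ modulo $\Lambda$.

A position of $\mathcal R(g,s)$ has an address $(m_1,\dots,m_g)$ that records its piece at each level. Every address has sum at most $s$, and every nonnegative integer tuple with sum at most $s-\Lambda$ is an address. For $s\ge\Lambda$, the size therefore lies between $(s-\Lambda)^g/g!$ and $\binom{s+g}g$.

Put $\theta=\rho-k$ and
\[
s=\Lambda+\big\lceil(k!\,(1-\theta)L_1)^{1/k}\big\rceil,\qquad
s'=\Lambda+\big\lceil((k+1)!\,\theta L_1)^{1/(k+1)}\big\rceil.
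\]
The pieces of our plan are those of $\mathcal R(k+1,s')$ followed by those of $\mathcal R(k,s)$. The two parts have sizes $\theta L+o(L)$ and $(1-\theta)L+o(L)$, and together they have at least $L_1$ positions.

A position lies in at most $k+1$ sweeps in the first part and at most $k$ in the second. The number of sweeps is $O((s')^k+s^{k-1})$. This proves (i).

Each sweep stores at most $s+s'+1$ positions, and all piece sizes are $1$ modulo $\Lambda$. In particular, a piece with more than one position has length at least $\Lambda$. This proves (iii).

The sum in (ii) is at most the number of pairs $(y,y')$ with $y\le y'\le q(y)$. A position $y'$ in the first part occurs in at most $s'$ pairs. A position in the second part with address $(m_1,\dots,m_k)$ occurs in at most $s'+1+m_1+\dots+m_k$ pairs. By symmetry, the nonnegative integer $k$-tuples with sum at most $s$ have average sum $ks/(k+1)$. Hence
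\[
\sum_y(q(y)-y)\le\binom{s+k}k\frac{ks}{k+1}+(s'+1)L'=(1+o(1))\,\kappa_k\big((1-\theta)L\big)^{1+1/k}.
\]
This proves (ii).\qed

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}
Choose an execution of $B_0$, then the execution of $B_1$ that supplied its adjoint, and so on. Let $t_j$ be the start time of the chosen $B_j$, so that $t_j\ge t_{j+1}+b$.

\paragraph{Lineages.}
Call each evaluation of $F_{i-1}$ a \emph{node of depth $i$}, and add a root of depth $0$. Order the nodes of each depth by finishing time, breaking ties in a fixed way. If an operation starts at time $t$ and reads $x_i$, its \emph{source} is the last node of depth $i$ that has finished by time $t$. For $i=0$, the source is the root.

The \emph{holding interval} of a non-root source runs from its finish to the start of the last operation that has it as source. The copy of $x_i$ that this operation actually reads was created no later than the source finished. So some copy of $x_i$ is in memory throughout the holding interval. Holding intervals of the same depth do not overlap. The footprint is therefore at least the total length of all holding intervals.

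\emph{Lineage $j$} consists of the source of $B_j$, the source of that node, and so on down to the root. It has one node at each depth in $[0,j]$. Let $j<j'$. At depth $j$, the node of lineage $j$ is no earlier than that of lineage $j'$, because the latter is the source of an operation that starts before $t_j$. Taking sources preserves order, so the same holds at every smaller depth.

For $j\le L-2$, let $a_j\le j$ be the largest depth at which lineages $j$ and $j+1$ share a node. They then share all smaller depths too. By the ordering above,
\begin{equation}\label{eq:share}
\text{lineages $j<j'$ share exactly the depths up to }\min\{a_j,\dots,a_{j'-1}\}.
\end{equation}

\paragraph{The code.}
Split $[0,L-1]$ recursively. For an interval $[p,q]$ with $p<q$, let $j$ be the largest index in $[p,q-1]$ that minimizes $a_j$. Split the interval into $I_j^0=[p,j]$ and $I_j^1=[j+1,q]$. Each $j\in[0,L-2]$ is used exactly once.

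The word of layer $i$ lists the superscripts of the intervals that contain $i$, from largest to smallest. These words are the leaves of a binary tree, so they form a prefix-free set. Moreover, $r_i=|\{j:i\in I_j^0\}|$ and $s_i=|\{j:i\in I_j^1\}|$.

\paragraph{Work.}
By \eqref{eq:share}, the lineages contain exactly $(L-1)+\sum_{j=0}^{L-2}(j-a_j)$ non-root nodes. If $j$ splits $[p,q]$, then $a_j\le a_p\le p$, so $j-a_j+1\ge|I_j^0|$. The number of evaluations is thus at least $\sum_j|I_j^0|=\sum_ir_i$.

\paragraph{Footprint.}
At depth $i$, define the \emph{lag} of time $t$ to be $t-fi$. A forward evaluation raises the depth by $1$ and the time by $f$, so it preserves lag. Along a lineage, lag therefore increases only during holding intervals. Put $u_j=t_j-fj$. Then $u_j-u_{j+1}\ge f+b$.

Let $j$ split $[p,q]$, and suppose $a_j\ge1$. Let $V_j$ be the set of nodes of lineage $j$ with depths in $[a_j,j]$. By \eqref{eq:share}, the node of depth $a_j$ also lies on lineage $q$, so it finishes at lag at most $u_q$. The node of depth $j$ is held at least until lag $u_j$. Hence the holding intervals of $V_j$ cover every lag between $u_q$ and $u_j$.

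Now fix $i\ge1$ and a lag $u\in(u_i,u_{i-1})$. Consider the $s_i$ indices $j$ with $i\in I_j^1$. If $j<j'$ are two of them, then $j'$ splits an interval inside $I_j^1$, and the tie-breaking rule gives $a_{j'}>a_j$. So at most one of these indices has $a_j=0$.

The sets $V_j$ of the remaining indices are pairwise disjoint. Indeed, every node of $V_{j'}$ has depth greater than $a_j$, and lineages $j$ and $j'$ share no node there by \eqref{eq:share}. Since $j<i\le q$, each of these sets contains a node that is held at lag $u$. Thus at least $s_i-1$ distinct nodes are held at lag $u$.

Integrating over $u$ and summing over $i$, the footprint is at least $(f+b)\sum_{i\ge1}(s_i-1)$. The omitted term $s_0-1$ is negative, so the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:group}}\label{app:group}
The timetable has period $\Pi$. Put $\alpha=\nu_Ff$. In every period, each seat receives a forward slot of length $\alpha$ and a backward slot of length $\omega-\alpha=\nu_B(b+w)$. The \emph{type} of a seat is the pair $(\phi,\psi)\in\mathbb Z_\Pi^2$ of the starting times of these two slots.

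\paragraph{Packing the slots.}
Index the $P_0$ devices by triples $(e,o,z)$, with $e\in[1,n]$, $o\in\mathbb Z_\Pi$, and $z\in[0,2\omega-1]$. For each $j\in[0,J-1]$, this device has a left cell starting at time $o-(j+1)\omega$ and a right cell starting at time $o+z+j\omega$. Each cell has length $\omega$ and consists of a forward slot followed by a backward slot. The cells span $2J\omega+z<\Pi$ time units, so they are disjoint modulo $\Pi$.

The device has two seats for each $j$. Seat $(j,+)$ takes the forward slot of the left cell and the backward slot of the right cell. Seat $(j,-)$ takes the other two slots. Their types satisfy
\[
\psi-\phi\equiv\alpha\pm(\omega+z+2j\omega)\pmod\Pi.
\]
Fix $e$ and the sign. Since $0\le z+2j\omega<\Pi$, the difference $\psi-\phi$ determines $z$ and $j$, and then $\phi$ determines $o$. Hence at most $2n$ seats have any given type.

\paragraph{Ordering the seats.}
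The map $(\phi,\psi)\mapsto(\phi+f,\psi-b)$ partitions $\mathbb Z_\Pi^2$ into at most $\Pi^2$ cycles. Go around the first cycle $2n$ times, then around the second cycle $2n$ times, and so on. This tour has $2n\Pi^2$ stops and visits each type $2n$ times. At each stop, list one unlisted seat of that type if any remains. Every seat is listed.

\paragraph{Running the jobs.}
A forward \emph{train} follows the tour and reaches each stop at a time congruent to its $\phi$. It takes time $f$ between stops, plus a wait shorter than $\Pi$ when it changes cycles. A backward train follows the tour in reverse and reaches each stop at a time congruent to its $\psi$. It takes time $b$ between stops, with the same bound on waits. One train leaves in each direction in every period.

A forward train carries $\nu_F$ jobs, numbered from $0$. When it reaches a seat at time $t$, job $a$ starts its operation at time $t+af$. A backward train carries $\nu_B$ jobs. Its job $a$ starts $B_i$ at time $t+a(b+w)$ and runs $W_i$ immediately afterwards. Operations that a job does not include are skipped.

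Each job's output is ready when its turn comes at the next seat. All operations stay within the slots of their seats, and different trains use a given slot in different periods. So no device runs two operations at once, whichever blocks the jobs belong to.

\paragraph{Completion times.}
Within time $\tau$ of a release, $n$ trains leave in each direction, and they can carry all the jobs of that release. A forward train finishes within $2n\Pi^2f+\Pi^3+\Pi$ of its departure. Since $n>\Pi^2$, this is at most $(2\Pi f+1)\tau$. Each forward job therefore ends within $D_F$ of its release. The same argument gives $D_B$ for backward jobs.

Finally, $2\Pi\tau=2n\Pi^2=(1+1/J)\Lambda$. Hence $D_F=(1+1/J)(f+1/\Pi)\Lambda$ and $D_B=(1+1/J)(b+1/\Pi)\Lambda$. Since $\Pi\ge J$ and $f,b\ge1$, this gives \eqref{eq:speed}.\qed

\end{document}
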